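# On the hardness of learning a convolutional filter with small stride

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Goel (2018) showed that a convolutional network with one filter and unknown output weights is learnable in polynomial time over any bounded, symmetric, isotropic distribution, provided that the stride exceeds half the filter size. We determine what happens at smaller strides. Let $m$ be the filter size divided by the stride, rounded up. We give a proper learner whose running time is polynomial with exponent $O(m)$, and we prove that exponent $\Omega(m)$ is necessary, even with noiseless labels. The lower bound holds unconditionally for statistical query algorithms, and for all algorithms under the learning with errors assumption. In the model of Du and Goel, polynomial-time learning is therefore possible exactly when $m$ is bounded. For Gaussian inputs and correlational queries, the threshold moves to $m$ logarithmic in the dimension.

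## 1 Introduction

A convolutional network with a single filter is one of the few architectures that can be learned without Gaussian assumptions. If $x$ and $-x$ are equally likely, the correlation of a ReLU with its input is linear in the weights. Goel, Klivans and Meka (2018) used this fact to learn a filter followed by average pooling, at any stride. They posed the general problem of finding the mildest assumptions that allow polynomial-time learning.

Du and Goel (2018) allowed the output layer to be unknown as well. Their theorem needs the stride $s$ to exceed half the filter size $r$, which excludes even a filter of size three with stride one. To our knowledge, it has remained open whether this assumption can be removed.

Kiani, Le, Lawrence, Jegelka and Weber (2024) studied a different kind of symmetry, namely invariance of the target function. They showed that a hard family can be symmetrized over a group of polynomial size and stay hard. Our first hard family for symmetric inputs also involves a group of polynomial size. The statistic that input symmetry reveals is a product of two polynomials, one for each layer. We symmetrize *multiplicatively*, so that this product is the same for every member of a hard family while the filter still carries the secret.

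**Our Contributions.** We answer the following question.

**Question.** *Over symmetric isotropic inputs, for which strides can a convolutional filter with unknown output weights be learned in polynomial time?*

Let $k$ be the number of patches, $d$ the input dimension and $m=\lceil r/s\rceil$ the *overlap*. The table shows the complexity of learning to inverse polynomial error.

| Inputs | Upper bound | Lower bound |
|---|---|---|
| symmetric, isotropic | $d^{O(m)}$ (Theorem 1) | $k^{\Omega(m)}$, statistical queries (Theorem 4) |
| | | $d^{\Omega(m)}$, all algorithms, under LWE (Theorem 5) |
| Gaussian | $2^{O(m)}\mathrm{poly}(d)$ (Theorem 6a) | $e^{\Omega(\sqrt{m\log s})}$, correlational queries (Theorem 6b) |

All lower bounds use noiseless labels and allow improper learners.

### 1.1 Related work

For disjoint patches and Gaussian inputs, a single filter is learned by Brutzkus and Globerson (2017), Du et al. (2018) and Cao and Gu (2019). For unrestricted inputs, disjoint patches are already hard (Brutzkus and Globerson, 2017; Daniely and Vardi, 2020). Hardness of that kind cannot answer our question, since disjoint patches are easy in the model of Du and Goel.

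Correlational lower bounds for Gaussian inputs are known for fully connected networks (Goel et al., 2020; Diakonikolas et al., 2020) and for invariant networks with a growing number of channels (Kiani et al., 2024). General Gaussian learners take time exponential in the number of neurons (Chen and Narayanan, 2024). Recent polynomial-time algorithms need positive output weights (Zheng, 2026; Diakonikolas et al., 2026).

We borrow several tools.

- Theorem 4 follows the plan of the graph network bound of Kiani et al. It computes a parity-like function of linear features with ReLU ramps, and then applies pairwise independence as in Chen et al. (2022).
- Theorem 5 embeds Regev's decryption function (Regev, 2009), as in Klivans and Sherstov (2009). It also uses the encryption of key bits due to Applebaum et al. (2009).
- Theorem 1 uses the cross-relation method from blind channel identification (Xu et al., 1995).
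- Theorem 6a decomposes a Hermite moment tensor, as in Awasthi et al. (2021).

Splitting the zeros of a linear approximation between two filters is also the brute-force step in Wiener–Hammerstein identification (Sjöberg and Schoukens, 2012). Our first hard family hides its secret in such a splitting.

## 2 Background and Notation

Vectors are indexed from zero, $e_p$ is a standard basis vector, and $t_+=\max(t,0)$. We identify a vector $u$ with the polynomial $u(z)=\sum_ju_jz^j$. Norms of polynomials are norms of coefficient vectors, and $\|\cdot\|$ is the Euclidean norm.

Fix a rational $\alpha\in[0,1)$ and let $\sigma(t)=\alpha t+(1-\alpha)t_+$. Constants may depend on $\alpha$. Let $d=(k-1)s+r$, and let $P_jx=(x_{js},\dots,x_{js+r-1})$ be the $j$th patch of $x\in\mathbb R^d$. The targets are
$$f_{a,w}(x)=\sum_{j=0}^{k-1}a_j\,\sigma(\langle w,P_jx\rangle),\qquad \|a\|\,\|w\|\le1 .$$

A distribution $\mathcal D$ is *admissible* if it is invariant under $x\mapsto-x$, satisfies $\mathbb E[xx^\top]=I$, and is supported on $\|x\|\le B$. These are the assumptions of Du and Goel. An algorithm *learns to error* $\epsilon\in(0,1)$ if, with probability at least $2/3$, it returns $h$ with $\|h-f\|_{\mathcal D}:=(\mathbb E(h-f)^2)^{1/2}\le\epsilon$.

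Define the *linear part* $\ell=\sum_ja_jP_j^\top w$, and let $R(x)=\sum_ja_j\langle w,P_jx\rangle_+$. Then
$$f(x)=\alpha\langle\ell,x\rangle+(1-\alpha)R(x),\qquad R(x)-R(-x)=\langle\ell,x\rangle. \tag{1}$$
Hence $\mathbb E[f(x)x]=\frac{1+\alpha}2\ell$ for every admissible distribution. For $0\le i<s$, write $u^{(i)}(z)=\sum_tu_{ts+i}z^t$. Then
$$\ell^{(i)}(z)=a(z)\,w^{(i)}(z),\qquad \deg w^{(i)}<m. \tag{2}$$

### 2.1 SQ learning framework

A statistical query (SQ) of tolerance $\tau$ specifies a function $\phi$ with values in $[-1,1]$ and receives $\mathbb E\,\phi(x,f(x))$ up to error $\tau$. A correlational query (CSQ) specifies $\phi$ with $\|\phi\|_{\mathcal D}\le1$ and receives $\mathbb E[\phi(x)f(x)]$ up to error $\tau$. Population gradients of the squared loss can be computed from correlational queries.

## 3 Warm up: an algorithm for every stride

**Theorem 1** (Upper bound). *For all $r,s,k$, a proper algorithm learns to error $\epsilon$ over every admissible distribution in time $((k+m)/\epsilon)^{O(m)}\mathrm{poly}(d,B)$. It can be run with statistical queries whose number and inverse tolerance obey the same bound.*

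*Proof sketch.* Equation (2) gives the linear constraints $\ell^{(i)}w^{(i')}=\ell^{(i')}w^{(i)}$. They confine $w$ to a subspace of dimension at most $m$, and they are stable under errors of size $(k+m)^{-O(m)}$. We search a grid in this subspace and fit $a$ by least squares. Appendix A has the full proof.

## 4 Lower bounds for symmetric inputs

We now show that the exponent in Theorem 1 has the right order.

### 4.1 Two gadgets

In this subsection, $w\in[\beta,1]^r$ for a known $\beta>0$, $w_0=1/2$, and $r\ge s$. We ignore the constraint on $\|a\|\|w\|$ and restore it later by rescaling. Both lemmas are proved in Appendix B.

Call a set $J$ of neurons *isolated* if the intervals $W_j=[js-1,js+r]$, for $j\in J$, lie in $[0,d-1]$ and no patch meets two of them. For an integer $q\ge5$, define
$$\chi(t)=\mathbb 1\big[\,q/4<(t\bmod q)<3q/4\,\big].$$

**Lemma 2** (Payloads). *Suppose a known isolated set $J$ contains $2HM$ neurons known to have $a_j=1$ and $2HM$ known to have $a_j=-1$. For $0\le i<M$, let $\lambda_i>0$ and $u_i\in\mathbb R^r$, where $\langle w,u_i\rangle$ is within $1/4$ of an integer $t_i\in[0,Hq)$. Without knowing $w$, one can compute an input $X$, supported on $\bigcup_{j\in J}W_j$, with*
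$$R(X)=\sum_i\lambda_i\chi(t_i),\qquad \|X\|_1\le\frac{24H}{\beta}\sum_i\lambda_i\big(\|u_i\|_1+2Hq\big).$$

Payloads are far from isotropic. We repair this with inputs whose labels depend only on $\ell$. Let $T=\lceil2\sqrt d\rceil$, and let $g=\sum_{r\mid p}e_p$ be the *comb*. Call the following inputs *plain*:

- $0$ and $\pm Te_p$;
- $\pm(e_p-e_{p'})$, for distinct multiples $p,p'$ of $r$;
- $\pm(g+y)$, for $\|y\|_1\le\beta$.

Every patch contains exactly one multiple of $r$, and $w$ is positive. Therefore
$$R(Te_p)=T\ell_p,\qquad R(e_p-e_{p'})=\ell_p,\qquad R(g+y)=\langle\ell,g+y\rangle. \tag{3}$$
By (1) and (3), the label of a plain input is determined by the entries of $\ell$ on its support and on the comb.

**Lemma 3** (Padding). *Let $\|X\|_1\le\beta/(4d)$ and $1\le\nu\le2$. There is an explicit symmetric distribution $\mathcal P_{X,\nu}$ on plain inputs with second moment $2I-\nu XX^\top$. It uses only vectors $y$ supported on $\operatorname{supp}X$. For each $p$ outside $\operatorname{supp}X\cup\operatorname{supp}g$, it gives $\{\pm Te_p\}$ mass exactly $2/T^2$.*

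### 4.2 SQ hardness at every stride

**Family of hard functions.** We describe the family at stride one. Let $n=\lfloor m/4\rfloor$ and $D=2n$, and take a prime $q\in[\sqrt k/(6n),\sqrt k/(3n)]$. Set
$$\eta=(2qD)^{-3},\qquad \rho=q^{-1/D},\qquad \omega_t=e^{\mathrm i\pi(2t-1)/D}\quad(1\le t\le D).$$
A secret is a vector $\xi=(\xi_1,\dots,\xi_n)\in\mathbb Z_q^n$, with entries read in $\{0,\dots,q-1\}$. Extend it by $\xi_{D+1-t}=\xi_t$ and define the real polynomials
$$V_\xi(z)=\prod_{t=1}^D\big(1-(1+\eta\xi_t)\omega_tz\big),\qquad v_\xi(z)=V_\xi(\rho z).$$
The group $\mathbb Z_q$ acts on secrets by $\xi\mapsto\xi+b\mathbf 1$. We put $v_\xi$ in the filter and the rest of its orbit in the output layer:
$$w_\xi(z)=\frac12\Big(\sum_{j<D}z^j\Big)v_\xi(z),\qquad a_\xi(z)=\Big(\sum_{j<4nq}(-1)^jz^{1+jqD}\Big)\prod_{b=1}^{q-1}v_{\xi+b\mathbf 1}(z). \tag{4}$$
Along an orbit, each coordinate takes each value once. Thus
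$$\prod_{b\in\mathbb Z_q}v_{\xi+b\mathbf 1}(z)=\prod_{t=1}^D\prod_{c=0}^{q-1}\big(1-(1+\eta c)\omega_t\rho z\big). \tag{5}$$
So the linear part $\ell=a_\xi w_\xi$ does not depend on $\xi$.

**Theorem 4** (SQ lower bound). *Let $s$ be arbitrary and $8\le m\le\sqrt k/100$. There is an admissible distribution with $B=3\sqrt d$ over which any SQ algorithm of tolerance $\tau$ needs more than*
$$\frac{\tau^2}5\Big(\frac{\sqrt k}{2m}\Big)^{\lfloor m/4\rfloor-1}$$
*queries to learn to error $k^{-C}$, for a constant $C$. This holds even if the algorithm knows the distribution and $\ell$.*

The bound is $\tau^2k^{\Omega(m)}$ for $m\le k^{0.49}$. For overlaps above $\sqrt k/100$, padding the filter with zeros gives $\tau^2e^{\Omega(\sqrt k)}$.

*Proof sketch.* Evaluating $V_\xi$ at $\bar\omega_t$ is a linear functional of the filter, and it reveals $\xi_t$ up to a small error. Lemma 2 then gives inputs labeled by $\chi(\langle c,\xi\rangle)$. These labels are independent for most pairs of vectors $c$. By (5), the padding reveals nothing. See Appendix C.

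### 4.3 Hardness for all efficient algorithms

**Assumption (LWE).** There are a polynomially bounded modulus $q=q(n)\ge5$ and a noise distribution on integers $|\eta|\le q/8$ with the following property. For uniform $\xi\in\{0,1\}^n$, no polynomial-time algorithm distinguishes samples $(c,\langle c,\xi\rangle+\eta\bmod q)$, with $c$ uniform in $\mathbb Z_q^n$, from uniform samples with non-negligible advantage.

This binary-secret form follows from standard LWE with polynomial modulus (Brakerski et al., 2013). Truncating the Gaussian noise has negligible statistical cost.

**Family of hard functions.** Fix $m\ge2$. Let $s=n+1$, $r=ms$, $K=n^3$ and $k=3K$. For a key $(\xi_1,\dots,\xi_n)$, set $\xi_0=0$ and
$$w^{(i)}(z)=\frac12\sum_{t<m}z^t+\frac{\xi_i}{2^{m+1}}(1-z)^{m-1},\qquad a(z)=(1-z^K)\Big(\sum_{j<K}z^j\Big)\Big(\frac1n\sum_{j<n}z^j\Big)^{m-1}. \tag{6}$$

**Theorem 5** (Cryptographic lower bound). *Assume LWE. There is a constant $C$ such that the following holds for every fixed $m\ge2$. No polynomial-time algorithm using at most $d^{m/4-C}$ samples learns networks of overlap $m$ to error $d^{-C}$ over all admissible distributions with $B=3\sqrt d$. This holds even if the output weights are known.*

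*Proof sketch.* The key now enters $\ell$, but only at scale $n^{1-m}$. To each input that would expose it, we attach an encrypted random number, which the network decrypts and adds to the label. The reduction chooses the label first and then encrypts the key-dependent number that makes this label correct. See Appendix D.

In particular, no learner runs in time $F(m)\,\mathrm{poly}(d,B,1/\epsilon)$, for any function $F$. A network of stride $s$ is also a network of stride one with some zero output weights, so there is no polynomial-time learner for stride one. By contrast, empirical risk minimization over a grid needs only $\mathrm{poly}(d,B,1/\epsilon)$ samples at any overlap.

## 5 A logarithmic threshold for Gaussian inputs

Gaussian inputs reveal higher moments as well as $\ell$. This lets the learner tolerate more overlap.

**Theorem 6** (Gaussian inputs). *Let $\mathcal D=\mathcal N(0,I)$.*

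*(a) A proper algorithm learns to error $\epsilon$ in time $2^{O(m)}\mathrm{poly}(d,1/\epsilon)$. It can be run with correlational queries whose number and inverse tolerance obey the same bound.*

*(b) Let $r=ms$ and $C\log s\le m\le\min(k,\sqrt s)$, for a large constant $C$ and large $s$. Any CSQ algorithm that learns to error $m^{-2}$ needs either $e^{\Omega(\sqrt s)}$ queries or a query of tolerance $e^{-\Omega(\sqrt{m\log s})}$.*

When $s=d^{\Omega(1)}$ and $k\ge m$, the CSQ complexity at inverse polynomial error is thus polynomial exactly when $m=O(\log d)$.

*Proof sketch.* For (a), the tensor squares of the shifts of any filter have condition number $2^{O(m)}$, so the sixth moment can be decomposed. For (b), we combine a low-pass filter with a high-pass output layer. This suppresses the low Hermite degrees, and a hidden direction decorrelates the high ones. See Appendix E.

## 6 Discussion

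The large-stride assumption of Du and Goel can be relaxed to any constant ratio of filter size to stride, and no further. Our bounds determine the exponent up to a constant factor.

Three questions remain. Theorems 4 and 5 use specially built distributions and inverse polynomial error, and we do not know the complexity at constant error. Theorem 6b covers only correlational queries, so a nonlinear use of the labels might handle larger overlaps for Gaussian inputs. Finally, we have treated only one-dimensional patches.

## A Proof of Theorem 1

For $u=u_*\prod_i(z-\zeta_i)$, the Mahler measure is $\mathsf M(u)=|u_*|\prod_i\max(1,|\zeta_i|)$. If $\deg u<m$, then
$$\|u\|\le\|u\|_1\le|u_*|\prod_i(1+|\zeta_i|)\le2^{m-1}\mathsf M(u). \tag{7}$$

**Lemma 7.** *Let $N=k+2m$ and $\kappa=(2N)^{1-m}$. If $\deg p<k+m$ and $\deg u<m$, then $\|pu\|\ge\kappa\|p\|\|u\|$.*

*Proof.* Let $p$ be any complex polynomial with at most $N$ coefficients, and let $y=(z-\zeta)p$. If $|\zeta|\le1$, then $p_j=\sum_{i<N}\zeta^iy_{j+1+i}$. If $|\zeta|>1$, then $p_j=-\sum_{i\le j}\zeta^{-i-1}y_{j-i}$. In both cases $\|y\|\ge\max(1,|\zeta|)\|p\|/N$. Apply this to the linear factors of $u$ in turn, and use (7). ∎

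Normalize $\|w\|=1$ and $\|a\|\le1$. Isotropy gives
$$\|f_{a,w}\|_{\mathcal D}\le\sqrt k\|a\|,\qquad\|f_{a,w}-f_{a,w'}\|_{\mathcal D}\le\sqrt k\|w-w'\|. \tag{8}$$

**Step 1: a subspace.** Estimate $\ell$ by $\hat\ell$ with $\|\hat\ell-\ell\|\le\delta:=\kappa^2\epsilon^2/(128sk\sqrt m)$. Let $o$ be an index maximizing $\|\hat\ell^{(o)}\|$. For $u\in\mathbb R^m$, let $\Phi(u)^{(i)}$ be the least-squares solution $v\in\mathbb R^m$ of $\hat\ell^{(o)}v=\hat\ell^{(i)}u$. The map $\Phi:\mathbb R^m\to\mathbb R^{ms}$ is linear. Let $U$ be its image, projected to the first $r$ coordinates.

Suppose that $\|a\|\ge\epsilon/(4\sqrt k)$. Lemma 7 gives $\|\ell\|\ge\kappa\|a\|$, so $\|\hat\ell^{(o)}\|\ge\kappa\|a\|/(2\sqrt s)$. Take $u=w^{(o)}$. By (2),
$$\|\hat\ell^{(i)}w^{(o)}-\hat\ell^{(o)}w^{(i)}\|\le2\delta\sqrt m .$$
The vector $\hat\ell^{(o)}(\Phi(u)^{(i)}-w^{(i)})$ is an orthogonal projection of this residual, so it obeys the same bound. Applying Lemma 7 again and summing squares over $i$ gives
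$$\operatorname{dist}(w,U)\le\frac{4\delta s\sqrt m}{\kappa^2\|a\|}\le\frac{\epsilon}{8\sqrt k}.$$

**Step 2: a list.** Take a grid in $U$ that covers its unit ball within distance $\epsilon/(8\sqrt k)$. It has $O(\sqrt{km}/\epsilon)^m$ points, each of norm at most $2$. By (8), some grid point $w'$ and some $\|a'\|\le1$ have error at most $\epsilon/4$. If $\|a\|<\epsilon/(4\sqrt k)$, the same conclusion holds with $a'=0$.

**Step 3: regression.** For each $w'$ in the list, put $\sigma_j=\sigma(\langle w',P_jx\rangle)$. Estimate all $\mathbb E[\sigma_j\sigma_{j'}]$ and $\mathbb E[f\sigma_j]$ within $\epsilon^2/(100k)$. Project the estimated Gram matrix to the positive semidefinite cone, which does not increase its Frobenius error.

The resulting convex quadratic is within $3\epsilon^2/100$ of $\|f_{a',w'}-f\|_{\mathcal D}^2-\|f\|_{\mathcal D}^2$ for all $\|a'\|\le1$. Minimize it over this ball and over the list, to accuracy $\epsilon^2/2$. The output has squared error at most $\epsilon^2(1/16+6/100+1/2)<\epsilon^2$.

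All estimated quantities are means of variables bounded by $\mathrm{poly}(d,B)$. The complexity bounds follow. ∎

## B Proofs of the gadgets

*Proof of Lemma 2.* Suppose that for each $j\in J$ we write a vector $\tilde u_j$ on patch $j$ and the value $-\|\tilde u_j\|_1/\beta$ at both endpoints of $W_j$. Any other patch that meets $W_j$ contains one of these endpoints, so its preactivation is at most zero. The resulting input satisfies
$$R(X)=\sum_{j\in J}a_j\langle w,\tilde u_j\rangle_+,\qquad\|X\|_1\le\frac3\beta\sum_j\|\tilde u_j\|_1 .$$

We have $\chi(0)=0$, and $\chi(b+1)\ne\chi(b)$ for exactly $2H$ integers $b\in[0,Hq)$. If $|t-t_i|\le1/4$, telescoping gives
$$\chi(t_i)=\sum_{0\le b<Hq}2\big(\chi(b+1)-\chi(b)\big)\Big[(t-b-\tfrac14)_+-(t-b-\tfrac34)_+\Big].$$
For each $i$, assign the $4H$ nonzero terms to unused neurons of $J$ with the matching sign. For the term with offset $b'\in\{b+\frac14,b+\frac34\}$, use $\tilde u=2\lambda_i(u_i-2b'e_0)$. Since $w_0=1/2$, both claims follow. ∎

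*Proof of Lemma 3.* Let $S=\nu XX^\top$, so $\sum_{p,p'}|S_{pp'}|\le\beta^2/(8d^2)$. We assign mass in three steps, always splitting it evenly among the signs.

1. For each $p<p'$ with $S_{pp'}\ne0$, let $y=\frac\beta2(e_p-\operatorname{sgn}(S_{pp'})e_{p'})$. Give $\{\pm g\pm y\}$ mass $4|S_{pp'}|/\beta^2$. The total mass is some $\mu\le1/(4d^2)$. The second moment so far, plus $S$, equals $\mu gg^\top$ plus a diagonal matrix.
2. For each unordered pair of distinct multiples $p,p'$ of $r$, give $\{\pm(e_p-e_{p'})\}$ mass $\mu$. This cancels the off-diagonal part of $\mu gg^\top$. The second moment plus $S$ is now diagonal, with entries $\delta_p\in[0,1]$. Moreover $\delta_p=0$ outside $\operatorname{supp}X\cup\operatorname{supp}g$.
3. Give $\{\pm Te_p\}$ mass $(2-\delta_p)/T^2$, for every $p$.

Steps 1 and 2 use mass at most $\mu(1+d^2/2)\le1/2$. Step 3 uses at most $2d/T^2\le1/2$. Put the remaining mass on $0$. ∎

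## C Proof of Theorem 4

It suffices to work at stride one with filter size $4n$. For stride $s$, place the filter taps and input coordinates at multiples of $s$. Set the other taps to zero, and fill the other coordinates with independent uniform signs. This preserves admissibility. Queries and hypotheses can be averaged over the added signs.

The assumptions give $n\ge2$ and $q\ge2\sqrt k/(3m)\ge66$.

**Lemma 8.** *For every $\xi$ and $t$,*
$$\|V_\xi-(1+z^D)\|_1\le\frac1{2q^2},\qquad\Big|\frac{\operatorname{Re}V_\xi(\bar\omega_t)}{\eta D}+\xi_t\Big|\le\frac1{8qD}.$$

*Proof.* Let $|z|=1$, and choose $t$ so that $\omega_tz$ is nearest to $1$. For $t'\ne t$ we have $|1-\omega_{t'}z|\ge2\sin(\pi/2D)\ge2/D$. Put
$$G(z)=\prod_{t'\ne t}(1-\omega_{t'}z)=\sum_{j<D}(\omega_tz)^j .$$
The factors of $V_\xi$ with $t'\ne t$ multiply to $G(z)(1+\theta)$, where $|\theta|\le(1+\eta qD/2)^D-1\le\eta qD^2$. Hence
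$$V_\xi(z)=\big(1+z^D-\eta\xi_t\omega_tzG(z)\big)(1+\theta).$$
Since $|G|\le D$, we get $|V_\xi(z)-1-z^D|\le4\eta qD^2$ on the unit circle. This bounds each of the $D$ nonconstant coefficients of the difference, which proves the first claim. At $z=\bar\omega_t$, the display equals $-\eta\xi_tD(1+\theta)$, which proves the second. ∎

**The weights.** By Lemma 8, $\|v_\xi-(1+z^D/q)\|_1\le1/(2q^2)$. Each coefficient of $2w_\xi$ is a sum of consecutive coefficients of $v_\xi$ that includes the first or the last. So $w_\xi\in[\beta,1]^{4n}$ with $\beta=1/(4q)$, and its first entry is $1/2$.

The product over $b$ in (4) has constant term $1$ and degree less than $qD$. Its $\ell_1$ norm is at most $(1+1/q+1/(2q^2))^{q-1}\le e$. It follows that:

- $\deg a_\xi<8n^2q^2\le k$;
- $\|a_\xi\|\|w_\xi\|\le8e\,n^{3/2}q\le k$;
- the neurons $1+jqD$, for $0\le j<4nq$, are isolated and have weights $(-1)^j$ for every $\xi$.

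Let $f_\xi$ be the network (4). Then $f_\xi/k$ is a valid target.

**The distribution.** The coefficients of $v=v_\xi$ are linear in $w=w_\xi$. Indeed, $v_j=2(w_j-w_{j-1})$ for $j<D$, with $w_{-1}=0$, and $v_D=2w_{2D-1}$. Since $\rho^{-j}\le q$, there are vectors $u_t$, independent of $\xi$, with
$$\langle w_\xi,u_t\rangle=-\frac{\operatorname{Re}V_\xi(\bar\omega_t)}{\eta D},\qquad\|u_t\|_1\le8q/\eta .$$
For $c\in\{0,\dots,q-1\}^n$, Lemma 8 puts $\langle w_\xi,\sum_tc_tu_t\rangle$ within $1/16$ of the integer $\langle c,\xi\rangle\in[0,nq^2)$.

Apply Lemma 2 with $H=nq$ and $M=1$. For a suitable $\lambda=k^{-O(1)}$, it gives inputs $X_c$, independent of $\xi$, with
$$R(X_c)=\lambda\chi(\langle c,\xi\rangle),\qquad\|X_c\|_1\le\beta/(4d).$$
To sample from $\mathcal D$, draw $c$ uniformly. With probability $1/2$ output $\pm X_c$ with a uniform sign, and otherwise sample from $\mathcal P_{X_c,1}$. By Lemma 3, $\mathcal D$ is admissible with $B=3\sqrt d$.

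**Pairwise independence.** Let $\xi$ be uniform. Two uniform vectors $c,c'$ are linearly dependent modulo $q$ with probability at most $(q+1)q^{-n}$. Otherwise $\langle c,\xi\rangle$ and $\langle c',\xi\rangle$ are independent modulo $q$. So for any $\psi$ with $|\psi(c,1)-\psi(c,0)|\le1$,
$$\operatorname{Var}_\xi\Big[\mathbb E_c\,\psi\big(c,\chi(\langle c,\xi\rangle)\big)\Big]\le\tfrac14(q+1)q^{-n}\le\tfrac12q^{1-n}. \tag{9}$$

By (1), (3) and (5), the labels of plain inputs do not depend on $\xi$. The labels of $\pm X_c$ depend on it only through $\chi(\langle c,\xi\rangle)$. The value of any statistical query therefore has the form in (9).

Fix the learner's randomness, and answer each query by its mean over $\xi$. Suppose there are at most $\tau^2q^{n-1}/5$ queries. By Chebyshev's inequality, all answers are valid for at least $90\%$ of secrets. The resulting hypothesis $h$ does not depend on $\xi$.

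Round $(h(X_c)-\alpha\langle\ell,X_c\rangle)/((1-\alpha)\lambda)$ to the nearest bit $\hat h(c)$. The inputs $+X_c$ carry mass at least $1/4$. So if $\|h-f_\xi\|_{\mathcal D}\le(1-\alpha)\lambda/20$, Markov's inequality gives
$$\Pr_c\big[\hat h(c)\ne\chi(\langle c,\xi\rangle)\big]\le0.1 .$$
Each value of $\chi$ occurs on at least a third of the residues, so this probability has mean at least $0.3$ over $\xi$. By (9), it is at most $0.1$ for at most a $12.5/q<0.2$ fraction of secrets.

The learner thus succeeds with probability at most $0.3$ on a random secret. Dividing the targets by $k$ completes the proof. ∎

## D Proof of Theorem 5

Let $q\le n^{c_*}$ and put $C=c_*+3$. We may assume $m\ge4C$, since otherwise the learner receives no samples. Implicit constants may depend on $m$, and $n$ is large.

In (6) we have $d=\Theta(n^4)$, $w\in[\frac14,\frac34]^r$, $w_0=\frac12$ and $\|a\|\|w\|\le d$. Take $\beta=1/4$. We work with the unnormalized network, which a learner as in the theorem would learn to error $d^{1-C}$.

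**The linear part.** Let
$$\Delta(z)=(1-z)^{m-1}a(z)=n^{1-m}(1-z^n)^{m-1}(1-z^K)\sum_{j<K}z^j .$$
Each $n^{m-1}\Delta_p$ is an integer of absolute value at most $2^{m-1}$. By (2),
$$\ell_{ps+i}=\ell^\circ_{ps+i}+2^{-m-1}\xi_i\Delta_p,$$
where $\ell^\circ$ does not depend on $\xi$. Call the coordinate $ps+i$ *exposed* if $1\le i\le n$ and $\Delta_p\ne0$. Let $E$ be the set of exposed coordinates. It is disjoint from the comb.

For $p\in[mn,K)$ we have $a_p=1$ and $\Delta_p=0$. For $p\in[K+mn,2K)$ we have $a_p=-1$ and $\Delta_p=0$. Let $J$ consist of every $(3m)$th neuron in the middle thirds of $[0,K)$ and $[K,2K)$. This set is isolated and has $\Omega(n^3)$ neurons of each sign. No patch meets both $E$ and an interval $W_j$ with $j\in J$.

**Encrypted numbers.** An encryption of a bit $\mu$ is a pair $(c_0,c)$, where $c\in\mathbb Z_q^n$ is uniform and
$$c_0+\langle c,\xi\rangle\equiv\eta+\mu\lfloor q/2\rfloor\pmod q$$
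for fresh noise $\eta$. Read the entries in $[0,q)$. Then $t=c_0+\langle c,\xi\rangle$ lies in $[0,(n+1)q)$ and satisfies $\chi(t)=\mu$. Also $t=\langle w,u\rangle$ for
$$u=2c_0e_0+2^{m+1}\sum_{i=1}^nc_i(e_i-e_0).$$

Let $A$ be the denominator of $\alpha$. Put
$$\upsilon=\frac{2^{-m-1}n^{1-m}}{(1-\alpha)A},\qquad\lambda=\frac{1}{n^7q}.$$
Let $M$ be maximal with $\upsilon2^M\le\lambda$. Then $2^M=\Theta(n^{m-8}/q)\to\infty$ and $M=O(\log n)$.

Given encryptions of the bits of an integer $N\in[0,2^M)$, apply Lemma 2 with $H=n+1$ and $\lambda_i=\upsilon2^i$. This yields a payload $X$ with
$$R(X)=\upsilon N,\qquad\|X\|_1=O(n^2q\lambda)=O(n^{-5})\le\beta/(4d).$$

**The distribution.** Draw $N$ uniformly, encrypt it, and form $X$. With probability $1/2$, output $\pm X$ with a uniform sign. Otherwise draw $x\sim\mathcal P_{X,\nu}$, where $\nu=1+2|E|/T^2\le2$. If $x=\pm Te_p$ with $p\in E$, add $\pm X$ with an independent uniform sign, and call the sample *masked*.

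By Lemma 3, the second moment given $X$ is
$$\tfrac12XX^\top+\tfrac12\big(2I-\nu XX^\top+(\nu-1)XX^\top\big)=I .$$
So this distribution $\mathcal D_\xi$ is admissible with $B=3\sqrt d$.

**Simulating samples.** From an LWE sample $(c',b)$, integers $\mu_0,\mu_1$ and an index $i$, form
$$c_0=b+\mu_0\lfloor q/2\rfloor,\qquad c=-c'+\mu_1\lfloor q/2\rfloor e_i\pmod q. \tag{10}$$
If $\mu_0+\mu_1\xi_i$ is a bit, then $(c_0,c)$ is distributed exactly as an encryption of that bit. Every Boolean function of $\xi_i$ has this form.

By Lemma 3, the event that a sample is masked is independent of $X$, and so are its exposed coordinate and its signs. The simulator makes these choices first.

For an unmasked sample, it chooses $N$ and encrypts it using (10) with $\mu_1=0$. The input vanishes on $E$. Its label can therefore be computed from $N$ and $\ell^\circ$ by (1) and (3).

A masked sample has the form $x=\varsigma Te_{ps+i}+\varsigma'X$, with signs $\varsigma,\varsigma'$. No patch meets both summands, so
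$$f(x)=\sigma(\varsigma T)\ell_{ps+i}+f(\varsigma'X)=Z+(1-\alpha)\upsilon\,(N+\gamma\xi_i).$$
Here $Z$ is computable from $\ell^\circ$, $X$, the signs and the coordinate. The number $\gamma=A\sigma(\varsigma T)n^{m-1}\Delta_p$ is a known integer of size $O(n^2)$.

The simulator draws $Y$ uniformly from $[0,2^M)$ and implicitly sets
$$N=(Y-\gamma\xi_i)\bmod2^M .$$
Each bit of $N$ is a known Boolean function of $\xi_i$, so (10) encrypts it. The simulator outputs $x$ with the label $Z+(1-\alpha)\upsilon Y$. Since $N$ is uniform, $x$ has the correct distribution. The label is exact unless the subtraction wraps around. This has probability at most $|\gamma|/2^M=O(n^{10+c_*-m})$.

All inputs, labels and probabilities are rational with polynomial bit length. The simulation therefore runs in polynomial time, with exponentially small sampling error. Over $d^{m/4-C}=O(n^{m-4C})$ samples, its total variation error is $o(1)$.

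**The distinguisher.** Run the learner on simulated samples, within its time bound, to obtain $h$. Encrypt a fresh uniform $N$ and form $X$. Accept if
$$\big|h(X)-\alpha\langle\ell^\circ,X\rangle-(1-\alpha)\upsilon N\big|\le(1-\alpha)\upsilon2^M/16 .$$

On LWE samples, the learner has error at most $d^{1-C}=o(\lambda)$ with probability $2/3-o(1)$. The inputs $+X$ carry mass at least $1/4$ under $\mathcal D_\xi$, and $\upsilon2^M>\lambda/2$. By Markov's inequality, we accept with probability at least $2/3-o(1)$.

On uniform samples, $(h,X)$ is independent of $N$. We then accept with probability at most $1/8+o(1)$. This contradicts LWE. ∎

## E Proof of Theorem 6

Normalize $\|w\|=1$ and $\|a\|\le1$. Let $\varrho(t)$ be the inner product of $w$ with its shift by $ts$ coordinates. It vanishes for $|t|\ge m$, and
$$\varphi(\theta):=\sum_t\varrho(t)e^{\mathrm it\theta}=\sum_i|w^{(i)}(e^{\mathrm i\theta})|^2 .$$

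### E.1 The algorithm

Let $N=k+2m$. Pad $w$ with zeros to length $Ns$, and let $b_j$ be its cyclic shift by $js$, for $j\in\mathbb Z_N$. The Gram matrix of the vectors $b_j\otimes b_j$ is circulant. Its eigenvalues are at most $2m$, and each has the form
$$\sum_t\varrho(t)^2e^{\mathrm it\psi}=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)\varphi(\psi-\theta)\,d\theta\ \ge\sum_{i,i'}\mathsf M(w^{(i)})^2\,\mathsf M(w^{(i')})^2\ \ge\ 16^{1-m}. \tag{11}$$
The first inequality applies Jensen's inequality to each term, using that $\log\mathsf M(u)$ is the mean of $\log|u|$ on the unit circle. The second follows from (7).

We use the following form of Theorem 2.3 of Bhaskara et al. (2014). Let $\mathcal T=\sum_ju_j\otimes v_j\otimes y_j$, with all factor norms in $[1/\Lambda,\Lambda]$. Suppose the matrices $(u_j)$ and $(v_j)$ have full column rank and condition number at most $\Lambda$. Suppose also that the normalized $y_j$ are pairwise $1/\Lambda$-separated up to sign. Then a randomized polynomial-time algorithm recovers every rank-one term to accuracy $\epsilon'$, given $\mathcal T$ to entrywise accuracy $\epsilon'/\mathrm{poly}(\Lambda,\text{dimension})$.

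Let $\mathrm{He}_6(x)$ be the sixth Hermite tensor. Gaussian integration by parts gives, after padding with zeros,
$$\mathbb E[f(x)\mathrm{He}_6(x)]=\frac{3(1-\alpha)}{\sqrt{2\pi}}\sum_{j<k}a_jb_j^{\otimes6}.$$
Estimate the sum on the right. Then add its $N$ cyclic shifts with independent standard Gaussian coefficients. The result approximates $\sum_{j\in\mathbb Z_N}a_j'b_j^{\otimes6}$, where each $a'_j\sim\mathcal N(0,\|a\|^2)$.

As in Appendix A, we may assume $\|a\|\ge\epsilon/(4\sqrt k)$. With probability at least $0.98$, every $|a'_j|$ lies in $[\|a\|/(100N),10N]$. Take $u_j=v_j=b_j\otimes b_j$ and $y_j=a'_ju_j$. By (11), the cited theorem applies with $\Lambda=2^{O(m)}\mathrm{poly}(d,1/\epsilon)$.

For each recovered term, compute the top singular vector of its flattening along the first mode. List the first $r$ coordinates of this vector, with both signs. For $\epsilon'=1/\mathrm{poly}(d,1/\epsilon)$, the term $j=0$ contributes a vector within $\epsilon/(4\sqrt k)$ of $w$. Step 3 of Appendix A finishes the algorithm.

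All estimated variables have polynomial variance, and labels enter only through correlations. This proves (a). ∎

### E.2 The lower bound

Let $M=m-1$, $L=\lceil\sqrt{m/\log s}\rceil$ and $K=\lfloor M/(12L)\rfloor$. Then $K=\Omega(\sqrt{m\log s})$. For a unit vector $u\in\mathbb R^s$, let $f_u$ have the unit-norm weights
$$w^{(i)}(z)\propto u_i(1+z)^M,\qquad a(z)\propto(1-z)^K .$$
Then $\varrho(t)=\binom{2M}{M+t}/\binom{2M}M$. Let $\hat\sigma_l$ be the normalized Hermite coefficients of $\sigma$, so $\sum_l\hat\sigma_l^2\le1$. As in the invariant Hermite calculation of Kiani et al., Mehler's formula gives
$$\langle f_u,f_{u'}\rangle_{\mathcal D}=\sum_{l\ge0}\hat\sigma_l^2\,\langle u,u'\rangle^lA_l,\qquad A_l=\sum_{j,j'}a_ja_{j'}\varrho(j-j')^l\in[0,m]. \tag{12}$$

**Low degrees.** We have $A_l=\mathbb E|a(e^{\mathrm i\Theta})|^2$, where $\Theta$ is a sum of $l$ independent variables with density proportional to $\cos^{2M}(\theta/2)$ on $(-\pi,\pi)$. This density is even, and its negative logarithm has second derivative at least $M/2$. Hence $\Theta$ is sub-Gaussian with variance proxy $2l/M$. Since $|a(e^{\mathrm i\theta})|^2\le\theta^{2K}$, for $l\le L$ we get
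$$A_l\le\mathbb E\,\Theta^{2K}\le2(4lK/M)^K\le2\cdot3^{-K}.$$

**Correlations.** Random sampling gives $e^{\Omega(\sqrt s)}$ unit vectors whose pairwise inner products are at most $s^{-1/4}$ in absolute value. For two distinct such vectors, (12) gives
$$|\langle f_u,f_{u'}\rangle_{\mathcal D}|\le2\cdot3^{-K}+ms^{-L/4}\le\gamma:=e^{-c\sqrt{m\log s}},$$
where $c>0$ is absolute. Taking $C$ large ensures $\gamma\le s^{-3}\le m^{-6}$.

**Norms.** For $t\ne0$ we have $0\le\varrho(t)\le1-1/m$. So $A_l\ge1/2$ for $l\ge m\ln(4m)$, by diagonal dominance. Also $\hat\sigma_l^2=\Theta(l^{-5/2})$ for even $l\ge2$. Thus $\Omega(m^{-3})\le\|f_u\|_{\mathcal D}^2\le m$.

**Counting.** We finish with the argument of Szörényi (2009). Suppose $t$ of our functions have correlation above $\sqrt{2\gamma}$ with a given function of norm at most one. Summing them gives $2\gamma t^2\le tm+t^2\gamma$, so $t\le m/\gamma$. Answering zero to a query of tolerance at least $\sqrt{2\gamma}$ is therefore valid for all but $2m/\gamma$ targets.

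If $\|h-f_u\|_{\mathcal D}\le m^{-2}$, then $h/\|h\|_{\mathcal D}$ has correlation at least $\|f_u\|_{\mathcal D}/2>\sqrt{2\gamma}$ with $f_u$. So a fixed hypothesis succeeds for at most $m/\gamma$ targets. Since $m/\gamma=e^{o(\sqrt s)}$, the learner needs $e^{\Omega(\sqrt s)}$ queries. This proves (b). ∎
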